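# How far Chebyshev's method can be optimized: evaluations against rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider iterations without memory, with measurable rules, for systems of $n$ nonlinear equations. Each value or directional derivative of a single component counts as one evaluation, and the evaluations of a step are made in $r$ parallel rounds. The least number of evaluations that gives cubic convergence is $(n^3+3n^2+2n)/2$ for $r=1$ and $n^2+2n-T(n,\lfloor r/2\rfloor)$ for $r\ge2$, where $T$ is the Turán number. Hence the count of the Ezquerro–Hernández iterations cannot be lowered in two or three rounds, although for $n\ge 2$ it can in four. For every integer order $q$ with $2\le q\le r+1$, we bound the least number of evaluations in terms of two consecutive Turán numbers.

**Keywords:** Nonlinear systems; Chebyshev's method; Multipoint iteration; Efficiency index; Lower bound; Parallel evaluation; Turán's theorem

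## 1. Introduction

In 1969, Brown [1] showed that quadratic convergence on a system of $n$ equations does not require the $n^2+n$ scalar evaluations of Newton's method. If the equations are treated one after another, $n(n+3)/2$ are enough. Four years later, Brent [2] extended the idea to higher orders and obtained order three with $n(n+5)/2$ evaluations. Such counts matter because they determine the efficiency index $q^{1/m}$ of an iteration with order $q$ and $m$ evaluations per step [3].

Ezquerro and Hernández [4] approach cubic convergence from Chebyshev's method, which takes $(n^3+3n^2+2n)/2$ evaluations. They replace the second derivative by one more value of the function and bring the count down to $n^2+2n$. This is nearly twice Brent's count. However, their evaluations fall into two groups, each of which can be computed simultaneously, whereas Brent's fall into $2n$ groups, each waiting for the preceding one. We call these groups *rounds*.

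In this paper, we ask how far the count of [4] can be reduced with a given number of rounds. We admit every iteration without memory that has Borel measurable rules and evaluates values or directional derivatives, of any order, of single components. Let $C_q(n,r)$ be the least number of evaluations with which such an iteration reaches order $q$ in $r$ rounds. Let $T(n,s)$ be the number of edges of the complete $s$-partite graph on $n$ vertices whose parts are as equal as possible. We prove that

$$C_3(n,1)=\frac{n^3+3n^2+2n}{2},\qquad C_3(n,r)=n^2+2n-T(n,\lfloor r/2\rfloor)\quad(r\ge2).$$

Thus Chebyshev's method is optimal for one round, and the iterations of [4] are optimal for two rounds and also for three. A fourth round saves exactly $\lfloor n^2/4\rfloor$ evaluations. We also prove that $C_2(n,r)=n^2+n-T(n,r)$ and that, for all integers $q\ge2$ and $r\ge q-1$,

$$n^2+n-T(n,s+1)\le C_q(n,r)\le n^2+(q-1)n-T(n,s),\qquad s=\Big\lfloor\frac r{q-1}\Big\rfloor .$$

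The closest earlier lower bounds are of two kinds. Rabin [5] proved that solving a linear system exactly takes about $n^2/2$ scalar products with its rows. For one nonlinear equation, Colbrook [6] has proved the Kung–Traub conjecture [7], together with a bound for evaluations made in groups. Castro Marín [8] transfers the Kung–Traub bound to systems, but he counts whole vectors and Jacobians, so that the dimension does not enter. We know of no earlier lower bound that relates the number of scalar evaluations for a nonlinear system to the number of rounds.

In Section 2, we fix the model. In Section 3, we obtain the upper bounds from a block form of Brent's method. Block methods of this type are known [9], and our contribution is the lower bounds. In Section 4, we find how many evaluations each equation needs. We follow the classical principle of comparing functions that give the same answers [10,11] and, as in [6], we measure the remaining uncertainty by the norm of evaluation at the root on the unobserved perturbations. In Section 5, we add up these estimates by means of Turán's theorem [12] and a related argument. Finally, in Section 6, we apply the results to the dimensions considered in [4].

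## 2. Preliminary analysis

Let $F=(F_1,\dots,F_n)$ map an open subset of $\mathbb R^n$ into $\mathbb R^n$. An *evaluation* is a number $\lambda(F_i)$, where

$$\lambda(f)=f^{(k)}(z)(d_1,\dots,d_k),\qquad k\ge0,\quad z,d_1,\dots,d_k\in\mathbb R^n.$$

This includes the values and partial derivatives counted in [4]. The lower bounds use only that $\lambda$ is linear and acts on one component.

An *iteration with $r$ rounds* receives a point $x$. In round $t=1,\dots,r$, it requests a finite, possibly empty, list of evaluations, chosen from $x$ and the answers of the earlier rounds. It then returns a point $\varphi_F(x)$, computed from $x$ and all the answers. The rules are Borel measurable, defined for all data, and otherwise arbitrary. The *cost* is the largest total number of evaluations requested.

The iteration has *order $q$* if

$$\|\varphi_F(x)-x^*\|=O(\|x-x^*\|^q)\qquad\text{as }x\to x^*$$

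for every $C^\infty$ map $F$ and every simple root $x^*$ of $F$. The constant may depend on $F$ and $x^*$. We write $C_q(n,r)$ for the least cost of an iteration with $r$ rounds and order $q$.

For example, the iterations of [4] are

$$\begin{cases}z=x-p\,F'(x)^{-1}F(x),\qquad p\in(0,1],\\[2pt] \varphi_F(x)=x-p^{-2}F'(x)^{-1}\big((p^2+p-1)F(x)+F(z)\big).\end{cases}\tag{1}$$

They request $F(x)$ and $F'(x)$ in the first round and $F(z)$ in the second. Table 1 compares them with other methods.

**Table 1.** Order, rounds and cost of some known iterations.

| Method | Order | Rounds | Cost |
|---|---|---|---|
| Newton | 2 | 1 | $n^2+n$ |
| Brown | 2 | $n$ | $n(n+3)/2$ |
| Chebyshev | 3 | 1 | $(n^3+3n^2+2n)/2$ |
| Iterations (1) | 3 | 2 | $n^2+2n$ |
| Brent | 3 | $2n$ | $n(n+5)/2$ |

If $n=n_1+\dots+n_s$, where the nonnegative integers $n_\mu$ differ by at most one, then

$$T(n,s)=\sum_{\mu<\nu}n_\mu n_\nu=\binom n2-\sum_\mu\binom{n_\mu}2.\tag{2}$$

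In particular, $T(n,1)=0$, $T(n,2)=\lfloor n^2/4\rfloor$, and $T(n,s)=\binom n2$ for $s\ge n$. Turán's theorem [12] states that a graph on $n$ vertices without $s+1$ pairwise adjacent vertices has at most $T(n,s)$ edges.

## 3. A block modification of iterations (1)

Let $s\le n$, and divide $F$ into blocks $F^1,\dots,F^s$ with the sizes in (2). Put $A=F'(x)$, and let $A_\mu$ consist of the rows of $A$ in block $\mu$. Starting from $y=x$ and $Z_0=I$, we do the following for $\mu=1,\dots,s$:

$$\begin{cases}\text{evaluate }F^\mu(y)\text{ and }M_\mu=A_\mu Z_{\mu-1},\\ G_\mu=Z_{\mu-1}M_\mu^{+},\qquad Z_\mu=Z_{\mu-1}N_\mu,\\ y\leftarrow y-G_\mu F^\mu(y).\end{cases}\tag{3}$$

Here $M_\mu^+$ is the Moore–Penrose inverse, and the columns of $N_\mu$ are an orthonormal basis of $\ker M_\mu$. Each entry of $M_\mu$ is one directional derivative. If some $M_\mu$ lacks full row rank, we stop and return $x$.

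After this first sweep through the blocks, we make $q-2$ further sweeps, in which only $F^\mu(y)$ is evaluated and the last line of (3) is executed. The final $y$ is $\varphi_F(x)$. For $s=1$ and $q=3$, this is (1) with $p=1$. For $s=n$, it is Brent's method with derivatives in place of differences.

**Theorem 3.1.** *Let $q\ge2$ and $r\ge q-1$ be integers and $s=\lfloor r/(q-1)\rfloor$. Then*

$$C_q(n,r)\le n^2+(q-1)n-T(n,s).$$

**Proof.** We may replace $s$ by $\min(s,n)$. The iteration above has $s(q-1)\le r$ rounds. It evaluates $(q-1)n$ values and $\sum_\mu n_\mu(n_\mu+\dots+n_s)=n^2-T(n,s)$ derivatives.

Let $\rho=\|x-x^*\|$ be small, so that $A$ and $A^{-1}$ are bounded. The vector $G_\mu c$ is the solution of least norm of $A_1z=0,\dots,A_{\mu-1}z=0$, $A_\mu z=c$. Therefore

$$\|G_\mu\|\le\|A^{-1}\|,\qquad A_\mu G_\mu=I,\qquad A_\nu G_\mu=0\quad(\nu<\mu).$$

By induction, $\Pi_\mu=(I-G_\mu A_\mu)\cdots(I-G_1A_1)$ satisfies $A_\nu\Pi_\mu=0$ for $\nu\le\mu$. Hence $\Pi_s=0$.

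If $e=y-x^*=O(\rho)$, then $F(y)=Ae+O(\rho\|e\|)$, and the update for block $\mu$ changes $e$ into $(I-G_\mu A_\mu)e+O(\rho\|e\|)$. A whole sweep thus changes $e$ into a vector of norm $O(\rho\|e\|)$. After $q-1$ sweeps the error is $O(\rho^q)$. ■

## 4. Analysis of an arbitrary iteration

In this section we fix an iteration with $r$ rounds, finite cost $m$ and integer order $q\ge2$. We shall apply it only to systems of quadratic polynomials.

### 4.1. A generic quadratic system

Let $\mathcal P$ be the space of real polynomials of degree at most two on $\mathbb R^n$. Given $x$ and $\varepsilon\in(0,1]$, we identify $P\in\mathcal P$ with the vector

$$\big(P(x)/\varepsilon,\ \nabla P(x),\ P''\big),$$

and $\|P\|$ denotes the Euclidean norm of this vector. A system $F\in\mathcal P^n$ is then a vector $\theta=(f,A,B)$, with

$$\varepsilon^{-1}F(x+\varepsilon y)=f+Ay+\tfrac\varepsilon2B(y,y).$$

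We fix a small closed ball $W$ about $(0,I,0)$. For $(\varepsilon,\theta)\in[0,1]\times W$, the right side has exactly one zero $y$ in the unit ball, and this zero is simple and depends smoothly on $(\varepsilon,\theta)$. Put $x^*=x+\varepsilon y$, $J=F'(x^*)$ and $u_j=J^{-1}e_j$.

We use $w=F(z)$ as local variables near $x^*$. The *coordinates* of $P$ are its scaled value and the first and second derivatives of $P\circ F^{-1}$ at $w=0$:

$$\partial_0P=\frac{P(x^*)}{\varepsilon},\qquad \partial_jP=\nabla P(x^*)\cdot u_j,\qquad \partial_{jl}P=P''(u_j,u_l)-\sum_{i=1}^n\partial_iP\,F_i''(u_j,u_l).\tag{4}$$

Here $1\le j,l\le n$, and $\partial_{jl}=\partial_{lj}$ counts once. The linear map from $(P(x)/\varepsilon,\nabla P(x),P'')$ to the coordinates is invertible and depends smoothly on $(\varepsilon,\theta)\in[0,1]\times W$. Consequently, it and its inverse are uniformly bounded.

Now replace $F_l$ by $F_l+\sigma S$, with $S\in\mathcal P$, while $P$ stays fixed. A dot denotes the derivative at $\sigma=0$. If $\tilde P=P\circ F^{-1}$ and $\tilde S=S\circ F^{-1}$, the new variables are $w+\sigma\tilde S(w)e_l$. The derivative of $\tilde P$ is therefore $-\tilde S\,\partial\tilde P/\partial w_l$, which gives

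$$(\partial_0P)^{\displaystyle\cdot}=-\partial_0S\,\partial_lP,\qquad(\partial_jP)^{\displaystyle\cdot}=-\partial_jS\,\partial_lP-\varepsilon\,\partial_0S\,\partial_{jl}P.\tag{5}$$

A *test* has two parts. The first is a Borel procedure which, knowing $x$ and $\varepsilon$, makes a bounded number of adaptive evaluations of $F$. It returns an index $l$ and polynomials $S,P^1,\dots,P^k\in\mathcal P$ of norm at most one, where $S$ is annihilated by all the functionals that it has applied to $F_l$. The second part is a fixed polynomial expression $\Phi$ in the numbers $\partial_0P^\nu$ and $\partial_jP^\nu$. Its derivative $\dot\Phi$ is computed by (5).

The next lemma says that, for a generic system, $\Phi$ cannot be much smaller than its derivative in an unobserved direction. Let $\mathcal E=\{2^{-1},2^{-2},\dots\}$.

**Lemma 4.1.** *Given finitely many tests, there are $F\in\mathcal P^n$, a simple root $x^*$ and a vector $\xi$ with $0<\|\xi\|<1$ such that the following holds for the starting points $x=x^*-\varepsilon\xi$, $\varepsilon\in\mathcal E$. We always have $\theta\in W$ and, for every test and all $\gamma,N>0$,*

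$$|\dot\Phi|\le\varepsilon^{-\gamma}|\Phi|+\varepsilon^N\tag{6}$$

*when $\varepsilon$ is small enough.*

**Proof.** Choose $(x^*,\xi,J,B)$ uniformly in a small ball about $(0,0,I,0)$, and put

$$F(z)=J(z-x^*)+\tfrac12B(z-x^*,z-x^*).$$

Then

$$(x,\theta)=\big(x^*-\varepsilon\xi,\ -J\xi+\tfrac\varepsilon2B(\xi,\xi),\ J-\varepsilon B(\xi,\cdot),\ B\big).$$

The derivative of this map at the centre of the ball is invertible, uniformly for $\varepsilon\in[0,1]$. If the ball is small enough, the map is uniformly bi-Lipschitz and takes values in $\{\|x\|\le1\}\times W$. Hence $(x,\theta)$ has a density bounded independently of $\varepsilon$.

We claim that (6) fails with probability $O(\varepsilon^{\gamma/2})$. By the density bound, it suffices to prove this uniformly in $x$ when $\theta$ is a standard Gaussian vector, counting only failures with $\theta\in W$.

Given the answers received by the test, $\theta$ is a known vector plus a standard Gaussian vector of the common kernel of the functionals. This standard fact (see [13]) follows by induction, because each functional is fixed once the preceding answers are. We may assume that $\|S\|=1$, and we condition also on the part of $\theta$ orthogonal to the perturbation $Se_l$. Then $\theta$ ranges over a line, with density at most one, and the polynomials returned by the test do not change along it. On the segment of this line in $W$, $\Phi$ is a function $\phi(\sigma)$ with $\phi'=\dot\Phi$. Each derivative of $\phi$ is bounded independently of $\varepsilon$, $x$ and the conditioning.

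Cut the segment into $O(\varepsilon^{-\gamma/2})$ intervals of length at most $\varepsilon^{\gamma/2}$. Fix an integer $d$ with $d\gamma/2>N+\gamma$. For small $\varepsilon$, on each interval a Taylor polynomial $\pi$ of degree at most $d$ satisfies

$$|\phi-\pi|\le\tfrac12\varepsilon^{N+\gamma},\qquad|\phi'-\pi'|\le\tfrac12\varepsilon^{N+\gamma}.$$

At a point where (6) fails, we then have $|\pi'|>\varepsilon^{-\gamma}|\pi|$. Since $\pi'/\pi=\sum_\zeta(\sigma-\zeta)^{-1}$, summed over the complex roots of $\pi$, this point lies within $d\varepsilon^\gamma$ of a root. Such points have measure at most $2d^2\varepsilon^\gamma$ in each interval, and the claim follows.

Finally, we apply the Borel–Cantelli lemma for every test and all positive rational $\gamma,N$. Almost every choice of $(x^*,\xi,J,B)$ has the required properties. ■

### 4.2. Levels of accuracy

Let $m_i(t)$ be the number of evaluations of $F_i$ in the first $t$ rounds, and put $m_i=m_i(r)$. Let $V_i(t)\subseteq\mathcal P$ be the common kernel of their functionals. It has codimension at most $m_i(t)$, and it is determined *before* the answers of round $t$ arrive. We choose an orthonormal basis of it by a fixed Borel rule.

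We call the following polynomials *admissible at round $t$*:

**(i)** for $1\le t\le r$, the basis elements of each $V_i(t)$, and the element of least norm of $V_i(t)$ with Hessian $I$;

**(ii)** for $t=r+1$, the components of $z\mapsto z-\varphi_F(x)$;

**(iii)** for $t=1$, also the element of least norm of $V_i(1)$ with Hessian $g_ig_i^{\mathrm T}$, where $g_i=\nabla F_i(x)$.

In the tests that follow, a polynomial that does not exist is replaced by zero, and the others are normalized.

For types (i) and (ii), we run the first $t-1$ rounds and take for $S$ any basis element of any $V_l(t-1)$. For type (iii), we evaluate only $g_i$, and take any $l$ and the constant polynomial $S=\varepsilon$. For each admissible $R$, we use $\Phi=\partial_0R$ and $\Phi=\partial_jR$, $1\le j\le n$. In type (i), we also use every minor of the matrix $(\partial_jP^\nu)_{j,\nu}$, where $(P^\nu)$ is the basis of $V_i(t)$. These are finitely many tests, and we fix the system and the starting points that Lemma 4.1 provides for them.

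All our objects are now families indexed by $\varepsilon\in\mathcal E$. To avoid passing repeatedly to subsequences, we fix a free ultrafilter on $\mathcal E$, and every assertion is understood to hold on a set of the ultrafilter. In particular, bounded integers such as $m_i(t)$ have definite values, and $\sum_im_i\le m$. Orders of magnitude are measured by Robinson's valuation [14],

$$v(c)=\lim\frac{\log|c|}{\log\varepsilon},\qquad v(0)=\infty,$$

with the limit taken along the ultrafilter. We shall only meet families with $v>-\infty$. For these,

$$v(cc')=v(c)+v(c'),\qquad v(c+c')\ge\min\{v(c),v(c')\}.$$

For a vector, a polynomial or a functional, $v$ is applied to the norm. Thus $v(P)$ is the least valuation of the coordinates of $P$.

We say that a coordinate $\partial$ is *known* on a subspace $V\subseteq\mathcal P$ if $v(\partial|_V)>0$.

**Lemma 4.2.** *The number of coordinates known on $V$ is at most the codimension of $V$. This remains true after an orthogonal change of the variables $w$, which may depend on $\varepsilon$.*

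**Proof.** Otherwise, $V$ contains a polynomial $P$ of norm one whose remaining coordinates all vanish. Then $v(P)>0$, which is absurd. An orthogonal change of $w$ acts on the coordinates by a bounded map with bounded inverse, so the same argument applies. ■

The *level* of equation $i$ after round $t$ is

$$\ell_i(t)=v\big(\partial_0|_{V_i(t)}\big)\in[0,\infty].$$

It is the least value of $v(\partial_0P)$ over the basis of $V_i(t)$. It starts at $\ell_i(0)=0$, never decreases, and can increase only in a round in which $F_i$ is evaluated.

**Lemma 4.3.** *Let $R$ be admissible at round $t$, with $v(R)=0$. Then*

- **[I]** $v(\partial_jR)+\ell_j(t-1)\ge v(\partial_0R)$ *for every $j$;*
- **[II]** $v(\partial_{jl}R)\ge v(\partial_0R)-1$ *if $\ell_j(t-1)=\ell_l(t-1)=0$.*

*Moreover, $\ell_j(r)\ge q-1$ for every $j$.*

**Proof.** By (6), every test satisfies $v(\dot\Phi)\ge v(\Phi)$. For each $l$, one of the polynomials $S$ used with $R$ has $v(\partial_0S)=\ell_l(t-1)$. Taking $\Phi=\partial_0R$ in (5) gives [I].

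For [II], take $\Phi=\partial_jR$ and $v(\partial_0S)=0$. By (5) and [I],

$$v(\partial_jS\,\partial_lR+\varepsilon\,\partial_0S\,\partial_{jl}R)\ge v(\partial_jR)\ge v(\partial_0R).$$

Also $v(\partial_jS\,\partial_lR)\ge v(\partial_0R)$ by [I]. Hence $1+v(\partial_{jl}R)\ge v(\partial_0R)$.

Finally, $\varphi_F(x)-x^*=O(\varepsilon^q)$, so every $R$ of type (ii) has $v(R)=0$ and $v(\partial_0R)\ge q-1$. Since $u_j$ is a fixed nonzero vector, one of these polynomials has $v(\partial_jR)=0$. Then [I] with $t=r+1$ gives $\ell_j(r)\ge q-1$. ■

Applying the lemma to the basis of $V_i(t)$, we obtain

$$v\big(\partial_j|_{V_i(t)}\big)+\ell_j(t-1)\ge\ell_i(t),\tag{7}$$

$$v\big(\partial_{jl}|_{V_i(t)}\big)\ge\ell_i(t)-1\qquad\text{if }\ell_j(t-1)=\ell_l(t-1)=0.\tag{8}$$

### 4.3. The cost of one equation

For $h=0,1,\dots,q-2$, let $t_i^h$ be the first round $t$ with $\ell_i(t)>h$. It exists by Lemma 4.3, and

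$$1\le t_i^0\le\dots\le t_i^{q-2}\le r.$$

Note that $t_j^h\ge t$ is equivalent to $\ell_j(t-1)\le h$.

We write $i\prec j$ if $t_i^h<t_j^h$ for every $h$. This is a strict partial order. Put $a_i=t_i^0$ and

$$K_i=\{j:a_j\ge a_i\},\qquad D_i=\{j:j\not\prec i\},$$

so that $i\in K_i\subseteq D_i$. When $q=3$, we also put

$$b_i=t_i^1,\qquad L_i=\{j:a_j\ge b_i\}.$$

**Lemma 4.4.** *We have $m_i(a_i)\ge1+|K_i|$ and $m_i\ge1+|D_i|$. If $q=3$, then*

$$m_i(b_i)\ge1+|D_i|+\binom{|L_i|+1}2.\tag{9}$$

**Proof.** The coordinate $\partial_0$ is known on $V_i(a_i)$. If $t_j^h\ge t_i^h$, then $\partial_j$ is known on $V_i(t_i^h)$ by (7). If $q=3$ and $j,l\in L_i$, then $\partial_{jl}$ is known on $V_i(b_i)$ by (8). The spaces $V_i(t)$ decrease with $t$, so Lemma 4.2 gives the three inequalities. ■

When $L_i$ is small, (9) can be one evaluation short of what we need. The next lemma recovers that evaluation.

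**Lemma 4.5.** *Let $q=3$.*

- **(a)** *For every $i$, $m_i\ge|D_i|+2$.*
- **(b)** *If $a_i=1$ and $L_i=\{j\}$ with $j\ne i$, then $m_i\ge|D_i|+3$.*

**Proof.** Suppose that the assertion under consideration fails. By (9), $F_i$ is not evaluated after round $b_i$, and so $\ell_i(b_i)=\ell_i(r)\ge2$. Put $V=V_i(b_i)$, $V'=V_i(a_i)\supseteq V$ and $\alpha=\ell_i(a_i)>0$. Every $l\in D_i\setminus K_i$ has $b_l\ge b_i$. Therefore (7) gives

$$v(\partial_0|_V)\ge2,\qquad v(\partial_l|_V)\ge1\quad(l\in D_i\setminus K_i),\tag{10}$$

$$v(\partial_0|_{V'})\ge\alpha,\qquad v(\partial_l|_{V'})\ge\alpha\quad(l\in K_i).\tag{11}$$

By Taylor's formula, every $P$ with $v(P)\ge0$ satisfies

$$v\big(P(x)/\varepsilon,\nabla P(x)\big)\ge\min\{1,v(\partial_0P),v(\partial_1P),\dots,v(\partial_nP)\}.\tag{12}$$

(a) Here $m_i\le|D_i|+1$. The polynomials whose Hessian is a multiple of $I$ and which satisfy $\partial_lP=0$ for $l\notin D_i$ form a space of dimension at least $|D_i|+2$. This space contains some $P\in V$ of norm one. By (10)–(12), $v(P'')=0$. After rescaling, $P''=I$ and $v(P)=0$. Define

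$$\beta=\min\{1,v(\partial_1P),\dots,v(\partial_nP)\}\in(0,1].$$

Let $R$ be the element of least norm of $V'$ with Hessian $I$. It exists because $P\in V'$, it is admissible at round $a_i$, and $v(R)=0$. The vector $(R(x)/\varepsilon,\nabla R(x))$ is no longer than the corresponding vector of $P$. Since $P-R$ is affine, (12) gives $v(P-R)\ge\beta$. By (11),

$$v(\partial_0P-\partial_0R)\ge\alpha+\beta,\qquad v(\partial_lP-\partial_lR)\ge\alpha+\beta\quad(l\in K_i).$$

The first inequality and (10) give $v(\partial_0R)>\beta$. By [I], $v(\partial_lR)>\beta$ for $l\in K_i$, and the second inequality then gives $v(\partial_lP)>\beta$ for these $l$. For all other $l$ we have $v(\partial_lP)\ge1$. The definition of $\beta$ now forces $\beta=1$.

Thus $v(\partial_0R)>1$, and [II] yields $v(\partial_{ii}R)>0$. But every $\partial_lR$ has valuation at least $\beta$, so by (4) the number $\partial_{ii}R$ differs from the nonzero constant $\|u_i\|^2$ by a term of positive valuation. This is a contradiction.

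(b) Here $K_i=D_i=\{1,\dots,n\}$ and $m_i\le n+2$. Since $i\notin L_i$, we have $b_i>1$, and $F_i$ is evaluated in round $b_i$. Together with Lemma 4.4, this gives $m_i(1)=n+1$. Hence $V$ has codimension at most one in $V'$.

By (11) and (12), every $P\in V'$ of norm one has $v(P'')=0$. Counting dimensions, we see that $P\mapsto P''$ is a bijection from $V'$ onto the symmetric matrices, and that it preserves $v$. Let $R,Q\in V'$ have Hessians $g_ig_i^{\mathrm T}$ and $I$, respectively. They are independent because $n\ge2$. Therefore $V$ contains a polynomial $P=cR+c'Q$ with $\max\{|c|,|c'|\}=1$. Define now

$$\beta=\min\{1,v(\partial_1R),\dots,v(\partial_nR)\}\in(0,1].$$

We have $g_i\cdot u_j=O(\varepsilon)$ and $g_i\cdot u_i=1+O(\varepsilon)$. By (4) and (11),

$$v(\partial_{jj}R)\ge\beta,\qquad v(\partial_{jj}Q)=0,\qquad v(\partial_{ii}R)=0.$$

On the other hand, (8) with $t=b_i$ gives $v(\partial_{jj}P)\ge1$. It follows that $v(c')\ge\beta$, and consequently $v(c)=0$. From $c\,\partial_0R=\partial_0P-c'\partial_0Q$ we obtain

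$$v(\partial_0R)\ge\min\{2,\alpha+\beta\}>\beta.$$

The polynomial $R$ is admissible at round one, of type (iii). By [I], $v(\partial_lR)>\beta$ for every $l$, so $\beta=1$. Then [II] gives $v(\partial_{ii}R)>0$, a contradiction. ■

For higher orders, we need one more estimate. Put

$$E_i=\{j\in K_i:\ t_j^h\ge t_i^{h+1}\text{ for some }h\text{ with }0\le h\le q-3\}.$$

For $j\in E_i$, the derivative of $F_i$ along $u_j$ is needed in round $a_i$, and it is also needed with an error of smaller order than $\varepsilon$. We show that it has to be paid for twice.

**Lemma 4.6.** *For every $i$, $m_i\ge1+|K_i|+|E_i|$.*

**Proof.** Number the equations so that $K_i=\{1,\dots,k\}$. Let $(P^\nu)$ be the basis of $V'=V_i(a_i)$, and consider the matrices

$$M=(\partial_jP^\nu)_{j\le k,\,\nu},\qquad M^l=(\partial_{jl}P^\nu)_{j\le k,\,\nu}\quad(l\le k).$$

Let $d_1\ge d_2\ge\cdots$ be the singular values of $M$, and let $p$ be the number of those with valuation at most one. Write $V'=U\oplus U'$, where $U$ is spanned by the first $p$ right singular vectors and $U'$ is its orthogonal complement.

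We first prove that

$$m_i(a_i)\ge1+2k-p.\tag{13}$$

For $p=k$, this is Lemma 4.4. Let $p<k$. Since $U'$ has codimension at most $m_i(a_i)+p$, it suffices to find $1+2k$ coordinates known on $U'$. This is trivial if $U'=\{0\}$, so we assume otherwise.

Put $\tau=v(d_1\cdots d_{p+1})$. Every minor of $M$ of size $p+1$ has valuation at least $\tau$. For $l\le k$, choose a basis element $S$ of $V_l(a_i-1)$ with $v(\partial_0S)=0$. By (5),

$$\dot M=-HM-\varepsilon\,\partial_0S\,M^l$$

for a bounded $k\times k$ matrix $H$. By the tests on minors, the derivative of each minor of size $p+1$ in the direction $\dot M$ has valuation at least $\tau$. Its derivative in the direction $HM$ is a bounded combination of minors of size $p+1$, by the Cauchy–Binet formula. Hence its derivative in the direction $\varepsilon M^l$ also has valuation at least $\tau$.

By the same formula and by linearity in $M^l$, this last property survives orthogonal changes of the basis of $V'$ and of the variables $w_1,\dots,w_k$. We make such changes so that $M$ becomes diagonal, with entries $d_1,d_2,\dots$. For $\nu>p$, take the minor with rows $1,\dots,p+1$ and columns $1,\dots,p,\nu$. Its derivative in the direction $\varepsilon M^l$ is

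$$\varepsilon\,d_1\cdots d_p\,M^l_{p+1,\nu}+\delta_{\nu,p+1}\,d_1\cdots d_{p+1}\sum_{\mu\le p}\frac{\varepsilon}{d_\mu}M^l_{\mu\mu}.$$

The second term has valuation at least $\tau$, because $v(d_\mu)\le1$ for $\mu\le p$. The first term therefore does too, and

$$v(M^l_{p+1,\nu})\ge v(d_{p+1})-1>0.$$

So, in the new variables, the coordinates $\partial_0$, $\partial_l$ and $\partial_{p+1,l}$, for $l\le k$, are known on $U'$. This proves (13).

We return to the original variables. By (7), $v(\partial_j|_{V_i(r)})>1$ for $j\in E_i$. If $U\cap V_i(r)$ had dimension greater than $k-|E_i|$, it would contain a polynomial $P$ of norm one with $\partial_jP=0$ for $j\in K_i\setminus E_i$. The vector $(\partial_jP)_{j\le k}$ would have valuation greater than one, although its norm is at least $d_p$. This is impossible, so

$$p-\big(m_i-m_i(a_i)\big)\le\dim\big(U\cap V_i(r)\big)\le k-|E_i|.$$

Together with (13), this proves the lemma. ■

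## 5. The least number of evaluations

### 5.1. Orders two and three

Let $\mathcal G$ be the graph on $\{1,\dots,n\}$ whose edges are the pairs comparable under $\prec$, and let $|\mathcal G|$ be its number of edges. By the definition of $D_i$,

$$\sum_i|D_i|=n^2-|\mathcal G|.\tag{14}$$

Each edge thus stands for one derivative that the iteration may be able to omit. The number of rounds limits the size of the cliques.

**Theorem 5.1.** *For all $n,r\ge1$, $C_2(n,r)=n^2+n-T(n,r)$.*

**Proof.** For $q=2$, adjacent vertices have different values of $a_i$, so $|\mathcal G|\le T(n,r)$. Lemma 4.4 and (14) give the lower bound, and Theorem 3.1 gives the upper bound. ■

**Theorem 5.2.** *For every $n\ge1$,*

$$C_3(n,1)=\frac{n^3+3n^2+2n}2,\qquad C_3(n,r)=n^2+2n-T(n,\lfloor r/2\rfloor)\quad(r\ge2).$$

*The lower bounds hold even if order three is required only on systems of quadratic polynomials.*

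**Proof.** The upper bounds come from Chebyshev's method and Theorem 3.1.

If $r=1$, then $a_i=b_i=1$ and $D_i=L_i=\{1,\dots,n\}$ for every $i$. By (9), $m_i\ge(n+1)(n+2)/2$, which gives the first formula.

Let $r\ge2$. We form a graph $\mathcal G'$ by deleting from $\mathcal G$ each edge $i\prec j$ with $j\in L_i$, unless $L_i=\{j\}$ and $a_i>1$. Let $c_i$ be the number of deleted edges with lower end $i$. We claim that

$$m_i\ge|D_i|+2+c_i.\tag{15}$$

If $c_i=0$, this is Lemma 4.5(a). If $|L_i|\ge2$, it follows from (9), since

$$\binom{|L_i|+1}2\ge|L_i|+1\ge c_i+1.$$

In the remaining case, $c_i=1$, $a_i=1$ and $L_i=\{j\}$ with $j\ne i$, so Lemma 4.5(b) applies.

Summing (15) and using (14), we obtain

$$m\ge n^2+2n-|\mathcal G'|.$$

Now let $i_1\prec\dots\prec i_p$ be a clique of $\mathcal G'$ with $p\ge2$. If $a_{i_p}<b_{i_1}$, then

$$a_{i_1}<\dots<a_{i_p}<b_{i_1}<\dots<b_{i_p}.$$

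Otherwise $i_p\in L_{i_1}$. As the edge $i_1\prec i_p$ was not deleted, $L_{i_1}=\{i_p\}$ and $a_{i_1}>1$. In particular $i_{p-1}\notin L_{i_1}$, and

$$1<a_{i_1}<\dots<a_{i_{p-1}}<b_{i_1}<\dots<b_{i_p}.$$

In both cases we have found $2p$ distinct rounds, so $p\le\lfloor r/2\rfloor$. By Turán's theorem, $|\mathcal G'|\le T(n,\lfloor r/2\rfloor)$. Only the quadratic system of Lemma 4.1 has been used. ■

**Remark 1.** Since tests may depend on $\varepsilon$, the lower bounds remain valid for iterations that are also given a number $\varepsilon$ comparable to $\|x-x^*\|$. For such iterations and $n\ge2$, the third round, which is useless for order three, is useful for order $5/2$. This explains why Lemma 4.5 needs more than an order greater than two.

Put $H=(F_2,\dots,F_n)$ and $\eta=\varepsilon^{3/2}$. First evaluate $F_1(x)$ and $g=\nabla F_1(x)$. Let $u=g/\|g\|^2$ and $y=x-F_1(x)u$, and let the columns of $Z$ be an orthonormal basis of $g^\perp$. Next evaluate $H(y+\eta u)$ and $M=H'(x)Z$, and put $z=y-ZM^{-1}H(y+\eta u)$. Finally, evaluate $F(z)$. We have

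$$F_1(z)=O(\varepsilon^2),\qquad H(z)=-\eta H'(x)u+O(\varepsilon^2).$$

Hence the step

$$d=-F_1(z)u-\big(1+F_1(z)/\eta\big)ZM^{-1}H(z)$$

satisfies $d=O(\varepsilon^{3/2})$ and $F(z)+F'(x)d=O(\varepsilon^{5/2})$. The point $z+d$ therefore has error $O(\varepsilon^{5/2})$. It costs $n^2+n+1$ evaluations, one more than a Newton step.

### 5.2. Higher orders

For an arbitrary order, we use Lemma 4.6 for the equations that leave level zero first and Lemma 4.4 for the others. The choice of a largest neighbourhood below is borrowed from Erdős's proof of Turán's theorem [15], and the partition into antichains is Mirsky's [16].

**Theorem 5.3.** *Let $n\ge1$, $q\ge2$ and $r\ge q-1$ be integers and $s=\lfloor r/(q-1)\rfloor$. Then*

$$n^2+n-T(n,s+1)\le C_q(n,r)\le n^2+(q-1)n-T(n,s).$$

**Proof.** The upper bound is Theorem 3.1. For the lower bound, number the equations so that $a_1\le\dots\le a_n$, and put $d=\lfloor n/(s+1)\rfloor$. Then $\{i,\dots,n\}\subseteq K_i\subseteq D_i$. Applying Lemma 4.6 for $i\le d$ and Lemma 4.4 for $i>d$, we get

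$$m\ge\frac{n(n+3)}2+X,\qquad X=\sum_{i\le d}|E_i|+\#\{(i,j):i<j,\ j>d,\ i\not\prec j\}.$$

It suffices to prove that $X\ge\binom n2-T(n,s+1)$. If $d=0$, the right side is zero. Let $d\ge1$, and define

$$\Gamma_i=\{j>d:\ i\prec j,\ j\notin E_i\}\qquad(i\le d).$$

Every $j\in\Gamma_i$ lies in $K_i\setminus E_i$, so $t_j^h<t_i^{h+1}$ for $0\le h\le q-3$. A chain $j_1\prec\dots\prec j_p$ in $\Gamma_i$ therefore gives

$$t_i^0<t_{j_1}^0<\dots<t_{j_p}^0<t_i^1<t_{j_1}^1<\dots<t_{j_p}^{q-2}.$$

These are $(p+1)(q-1)$ distinct rounds, and hence $p\le s-1$.

Choose a largest set among the $\Gamma_i$. Classifying its elements by the length of the longest chain in it that ends at them, we divide it into $s-1$ antichains of sizes $k_1,\dots,k_{s-1}\ge0$. For $s=1$, the set is empty.

Each pair $(i,j)$ with $i\le d<j$ and $j\notin\Gamma_i$ contributes to $X$. So does each pair inside one of the antichains, and these are different pairs. Thus

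$$X\ge d\Big(n-d-\sum_\mu k_\mu\Big)+\sum_\mu\binom{k_\mu}2.$$

For every integer $k\ge0$ we have $\binom k2\ge dk-\binom{d+1}2$, with equality for $k=d$ and $k=d+1$. Consequently,

$$X\ge d(n-d)-(s-1)\binom{d+1}2\ge dn-(s+1)\binom{d+1}2=\binom n2-T(n,s+1).$$

The last step uses (2) with $s+1$ parts, each of size $d$ or $d+1$. ■

**Remark 2.** By (2),

$$\frac{n^2}{2}+\frac{n^2}{2s}\le n^2-T(n,s)\le\frac{n^2}2+\frac{n^2}{2s}+\frac s8 .$$

Theorem 5.3 therefore gives

$$C_q(n,r)=\frac{n^2}2+\big(1+o(1)\big)\frac{(q-1)n^2}{2r}\qquad\text{as } r/q\to\infty\text{ and }r/n\to0.$$

For $q\ge4$, we have not determined $C_q(n,r)$ exactly, and we have not treated $r<q-1$.

## 6. Application of the bounds

Table 2 gives the values of Theorem 5.2 for the dimensions tabulated in [4], and for $n=8$, the size of the discretized Hammerstein equation solved there. These are the least costs of iterations of order three for general systems. A method designed for one particular structure may be cheaper.

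**Table 2.** Least number of evaluations per step for cubic convergence in $r$ rounds.

| $n$ | $r=1$ | $r=2,3$ | $r=4,5$ | $r=6,7$ | $r=10,11$ | $r\ge2n$ |
|---|---|---|---|---|---|---|
| 8 | 360 | 80 | 64 | 59 | 55 | 52 |
| 10 | 660 | 120 | 95 | 87 | 80 | 75 |
| 50 | 66 300 | 2 600 | 1 975 | 1 767 | 1 600 | 1 375 |
| 100 | 515 100 | 10 200 | 7 700 | 6 867 | 6 200 | 5 250 |

The first two columns of costs are those given in [4] for Chebyshev's method and for iterations (1). The last is Brent's count, which for $n\ge2$ cannot be reached in fewer than $2n$ rounds. The total possible saving over (1) is $\binom n2$ evaluations, and the block iteration (3) with two blocks obtains at least half of it in four rounds.
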